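# Randomized Response Schemes, Dimension Complexity and Projective Planes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study ε-differentially private randomized response schemes for counting queries that are representable as halfspaces in ℝ^d. We use the average-case model of Aldà and Simon, where records are drawn from a known distribution conditioned on the value of the query. We prove two results.

First, we determine how many records are needed for accuracy α and confidence 1−β, in the worst case over classes and distributions. For large d, small α and β, and every 0 < ε ≤ ln d, the answer is

$$\Theta\left(\frac{d^2e^{\varepsilon}}{(e^{\varepsilon}-1)^2}\cdot\frac{\ln(1/\beta)}{\alpha^2}\right).$$

For ln d ≤ ε ≤ d/512, the first factor becomes d/ε, up to a factor of ln d. We do not claim that the schemes are computationally efficient.

Second, the projective plane over a prime field, with N points, has dimension complexity (sign-rank) Θ(N^{1/4}). Over fields of fixed characteristic, the same holds up to a polylogarithmic factor. The previous upper bound was O(N^{1/2}). For these planes, this answers a question of Alon, Moran and Yehudayoff. The result extends to projective spaces of any fixed dimension, and it supplies the hard instances for the first result.

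**Categories and Subject Descriptors:** F.2.m [Analysis of Algorithms and Problem Complexity]: Miscellaneous; K.4.1 [Computers and Society]: Public Policy Issues—Privacy

**General Terms:** Theory

**Keywords:** Dimension Complexity; Sign-Rank; Privacy

## 1. INTRODUCTION

In a randomized response scheme, each user perturbs her own record before releasing it, without knowing which query will be asked later. Aldà and Simon [1] showed that linear arrangements, a tool from learning theory, can make such schemes useful. They consider a random database whose positive and negative records are typical for the query f, and an analyst who wants to estimate the fraction of positive ones. Their scheme succeeds with polynomially many records when the query class has an error-free arrangement with a non-negligible average margin. Their examples are linearly separable classes with bounded weights.

An arrangement has a dimension as well as a margin. If we know only that the queries are halfspaces in ℝ^d, what does privacy cost? There are two obstacles to an answer:

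- For an upper bound, one random map must serve all queries, including very unbalanced ones, and it must make full use of a large privacy parameter.
- For a lower bound, we need a class that is hard for all private maps but still fits into few dimensions. The natural candidates are pseudorandom, and their dimension complexity is poorly understood.

In this paper we overcome both. For small ε, the required number of records is of order d²/ε². For larger ε it falls like d²e^{−ε}, until it reaches d at ε = ln d. Beyond this point, it decreases only about as fast as 1/ε.

For ε ≤ ln d, the hard instances are the lines of a finite projective plane. We show that the plane of prime order p can be represented by halfspaces in dimension O(√p). This result is of independent interest. The spectral method of Forster [9] gives a lower bound of √p, the best upper bound was O(p), and Alon, Moran and Yehudayoff [4] asked for the true order of growth. For these planes, the spectral bound is tight up to a constant factor.

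## 2. DEFINITIONS, FACTS, AND MAIN RESULTS

Throughout, we set

$$\kappa(\varepsilon)=\frac{(e^\varepsilon-1)^2}{e^\varepsilon},\qquad \Lambda=\frac{\ln(1/\beta)}{\alpha^2}.$$

Thus κ(ε) is of order ε² for ε ≤ 1 and of order e^ε for ε ≥ 1.

### 2.1 Private Data Analysis

Let $\mathcal X$ be a finite universe and μ a distribution on $\mathcal X$ with full support. Let $\mathcal F$ be a class of non-constant predicates $f:\mathcal X\to\{0,1\}$. We write $X_{f,b}$ for a random record drawn from μ conditioned on f = b.

An *(f, ω, n)-random database*, where ωn is an integer between 0 and n, consists of ωn copies of $X_{f,1}$ and (1−ω)n copies of $X_{f,0}$. The records are independent and are then listed in uniformly random order. For uniform μ, this is the model of [1], where the order is left unspecified. Only our lower bounds use the random order.

A *randomized response scheme* [6] applies a random map Z independently to each record. Let h(z|x) be the probability that Z(x) = z. The map provides *ε-differential privacy* if $h(z|x)\le e^\varepsilon h(z|x')$ for all x, x′, z. If Z has an infinite range, h is a density and sums over z are integrals.

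**Definition 1.** *The scheme Z is* (α, β)-useful from size $n_0$ *if there are estimators $(Q_f)_{f\in\mathcal F}$ with the following property. For all $n\ge n_0$, all f and all ω, the estimator $Q_f$, applied to the perturbed (f, ω, n)-random database, misses ω by more than α with probability at most β.*

The map Z may depend on $\mathcal F$ and μ, but not on f.

Let $P_b$ be the distribution of $Z(X_{f,b})$. The *signal* of Z for f is the triangular discrimination

$$S(Z,f)=\sum_z\frac{(P_1(z)-P_0(z))^2}{P_1(z)+P_0(z)}\in[0,2].$$

By the Cauchy–Schwarz inequality, every statistic Ψ satisfies

$$\left(\mathbb E_{P_1}\Psi-\mathbb E_{P_0}\Psi\right)^2\le S(Z,f)\cdot\left(\mathbb E_{P_1}\Psi^2+\mathbb E_{P_0}\Psi^2\right).\tag{1}$$

The signal governs the sample size. The standard proof of this fact is given in Section A.

**Lemma 1.** *Let 0 < α ≤ 1/8, 0 < β ≤ 1/64 and $S=\min_f S(Z,f)$.*

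1. *If S > 0, then Z is (α, β)-useful from size $\lceil 3\ln(2/\beta)/(\alpha^2S)\rceil$.*
2. *If S ≤ 1/128 and Z is (α, β)-useful from size $n_0$, then $n_0\ge\Lambda/(128S)$.*

### 2.2 Prerequisites from Learning Theory

The sign matrix of $\mathcal F$ is given by $A_{x,f}=2f(x)-1$. The *dimension complexity* dc(A), also called the *sign-rank*, is the least d for which there are vectors $u_x,v_f\in\mathbb R^d$ with $A_{x,f}\langle u_x,v_f\rangle>0$ for all x and f. Equivalently, it is the least rank of a real matrix with sign pattern A. Deleting or repeating rows and columns does not increase it.

For a prime power q and r ≥ 2, let $A_{r,q}$ be the sign matrix of the r-dimensional projective space over $\mathbb F_q$. Its rows are the points, its columns are the hyperplanes, and an entry is +1 iff the point lies on the hyperplane. It has $N=(q^{r+1}-1)/(q-1)$ rows and as many columns. For q ≥ 3 it is known that

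$$q^{(r-1)/2}\le \mathrm{dc}(A_{r,q})\le O(q^{r-1}).\tag{2}$$

The lower bound is [4, Theorem 7], which sharpens a bound from [10]. The upper bound follows from [3].

We will use two classical facts.

- **Sinkhorn's theorem** [13]. The rows and columns of a matrix with positive entries can be multiplied by positive numbers so as to obtain any prescribed positive row sums and column sums with equal totals.
- **Auerbach's lemma** [11]. Every finite-dimensional normed space has a basis of unit vectors in which all coefficients of every unit vector lie in [−1, 1].

### 2.3 Outline of the Main Results

For a pair $(\mathcal F,\mu)$, consider the least size from which some ε-differentially private scheme is (α, β)-useful. Let $n^*(d,\varepsilon,\alpha,\beta)$ be the supremum of this size over all pairs whose sign matrix has dimension complexity at most d.

**Theorem 1.** *There are absolute constants $c,C,d_0>0$ such that the following holds for all $d\ge d_0$, 0 < α ≤ 1/8 and 0 < β ≤ 1/64.*

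1. *If 0 < ε ≤ ln d, then*
$$c\,\frac{d^2}{\kappa(\varepsilon)}\,\Lambda\le n^*(d,\varepsilon,\alpha,\beta)\le C\,\frac{d^2}{\kappa(\varepsilon)}\,\Lambda .$$
*The lower bound already holds for the lines of a projective plane, with μ uniform.*

2. *If ln d ≤ ε ≤ d/512, then*
$$c\,\frac d\varepsilon\,\Lambda\le n^*(d,\varepsilon,\alpha,\beta)\le C\,\frac{d\ln d}{\varepsilon}\,\Lambda .$$

The lower bounds are proved in Section 4 and the upper bounds in Section 5. The next result is proved in Section 3.

**Theorem 2.** *Fix r ≥ 2.*

1. *As p ranges over the primes, $\mathrm{dc}(A_{r,p})=\Theta(p^{(r-1)/2})$. More generally, fix a monic integer polynomial Φ of degree s ≥ 1. Then $\mathrm{dc}(A_{r,q})=\Theta(q^{(r-1)/2})$ for $q=p^s$, as p ranges over the primes modulo which Φ is irreducible. The constants depend on r and Φ only.*

2. *For every prime power $q=p^s$,*
$$\mathrm{dc}(A_{r,q})\le 2(2r+1)\left(s(ps)^r+1\right)q^{(r-1)/2}.$$

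By (2), the second bound is tight up to a factor $O(\log^{r+1}q)$ if p is fixed. It is tight up to a factor $q^{o(1)}$ whenever s → ∞. For r = 2 we have $q^{1/2}=\Theta(N^{1/4})$.

### 2.4 Comparison to Prior Work

Forster's theorem [9] turns a d-dimensional arrangement into an error-free one with average margin at least 1/d. Together with [1, Theorem 7], this gives a sample size of order d³/ε². Replacing the Laplace noise by the randomizer of Duchi, Jordan and Wainwright [5] gives d²/ε² for ε ≤ 1. So the upper bound in Theorem 1 is implicit in earlier work when ε ≤ 1. This route does not give the factor e^{−ε} for larger ε. Our proof covers all ε and does not use Forster's theorem.

As for lower bounds, parities on k bits are hard for randomized response [6], and they can be represented in dimension $O(3^{k/2})$ [10, 4]. At constant ε, this yields the exponent log₃4 ≈ 1.26 of d. Better arrangements for small Hadamard matrices (see [17]) can raise that exponent, but we know of no earlier bound with exponent 2.

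For arbitrary databases, Edmonds, Nikolov and Ullman [7] approximately characterize the sample size by a factorization norm. That setting is much more demanding: already conjunctions require a super-polynomial number of records.

We are not aware of any earlier improvement of the exponents in (2). The question is posed for planes in the concluding section of [4].

Several ingredients are borrowed:

- The quadratic exponents in Lemma 2 are those of Strassen's degeneration of the matrix multiplication tensor [14].
- The proof of Theorem 2(2) uses standard polynomial fingerprinting.
- Lines over finite fields were used as hard instances for statistical queries by Feldman [8]. The variance argument in Lemma 4 follows [6, 1].
- Lemma 7 is a truncated form of a well-known rank inequality, see [2].
- The map in Lemma 8 is modelled on subset selection [16].

## 3. PROOF OF THEOREM 2

We will cut the incidence matrix into about $q^{(r-1)/2}\times q^{(r-1)/2}$ blocks, in each of which multiplication hardly wraps around. Such blocks have small dimension complexity. Adding up their dimensions would only reproduce (2). The following lemma shows that all blocks on an anti-diagonal can share their coordinates.

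**Lemma 2.** *Partition the rows of a sign matrix A into m classes and its columns into m′ classes. If each of the mm′ blocks has dimension complexity at most k, then dc(A) ≤ (m + m′ − 1)k.*

PROOF. Number the classes starting from 0. For a row x in class i and a column y in class j, let $u_x^{j},v_y^{i}\in\mathbb R^k$ be their vectors in an arrangement for block (i, j). A vector whose superscript is out of range is defined to be zero.

For R > 1, we form vectors $u_x$ and $v_y$ consisting of m + m′ − 1 segments of length k. For t = 0, …, m + m′ − 2, their t-th segments are

$$R^{2ti-t^2}\,u_x^{\,t-i}\qquad\text{and}\qquad R^{2tj}\,v_y^{\,t-j},$$

respectively. The first depends only on x and the second only on y. Moreover,

$$R^{-(i+j)^2}\langle u_x,v_y\rangle=\sum_t R^{-(t-i-j)^2}\left\langle u_x^{\,t-i},v_y^{\,t-j}\right\rangle .$$

As R → ∞, the right-hand side tends to the term with t = i + j. This term is $\langle u_x^j,v_y^i\rangle$, which is nonzero and has sign $A_{x,y}$. Since A is finite, a sufficiently large R works for all entries. □

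For $U\subseteq\mathbb F_q$, let $B_U$ be the sign matrix with rows (ξ, u) and columns (η, u′), both ranging over $\mathbb F_q\times U^{r-1}$, whose entry is +1 iff

$$\xi+\eta+\sum_{k=1}^{r-1}u_ku'_k=0.\tag{3}$$

**Lemma 3.** *If $U,W\subseteq\mathbb F_q$ satisfy $W+U=\mathbb F_q$, then*

$$\mathrm{dc}(A_{r,q})\le 2(2r+1)\,|W|^{r-1}\,\mathrm{dc}(B_U).$$

PROOF. Represent a point by $(x_0,\dots,x_r)$ with first nonzero coordinate $x_i=1$. Represent a hyperplane by $(a_0,\dots,a_r)$ with last nonzero coordinate $a_j=1$. Classify the rows by i and the columns by j.

Blocks with j ≤ i are constant. If j > i, the incidence condition is

$$x_j+a_i+\sum_{i<k<j}x_ka_k=0,$$

which has the form (3) after padding with zeros. Lemma 2 gives $\mathrm{dc}(A_{r,q})\le(2r+1)\,\mathrm{dc}(B_{\mathbb F_q})$.

Next, fix for each field element one decomposition w + u with w ∈ W and u ∈ U. For a row (ξ, x) and a column (η, a) of $B_{\mathbb F_q}$, write $x_k=w_k+u_k$ and $a_k=w'_k+u'_k$. Classify the rows by $(w_k)_k$ and the columns by $(w'_k)_k$. The entry is +1 iff

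$$\Big(\xi+\sum_k x_kw'_k\Big)+\Big(\eta+\sum_k w_ku'_k\Big)+\sum_k u_ku'_k=0 .$$

Within a block, the first bracket depends only on the row and the second only on the column. So each block arises from $B_U$ by deleting and repeating rows and columns. There are at most $|W|^{r-1}$ classes on either side, and a second application of Lemma 2 completes the proof. □

We are now ready to prove Theorem 2. In view of (2), only the upper bounds remain.

*Part 1.* The prime case is Φ(t) = t. Identify $\mathbb F_q$ with $\mathbb Z[t]/(\Phi,p)$, and let L = ⌈√p⌉. Among the polynomials of degree less than s, let

- U be the set of those with coefficients in {0, 1, …, L−1};
- W be the set of those with coefficients in {0, L, …, (L−1)L}.

Since L² ≥ p, we have $W+U=\mathbb F_q$. Also $|W|\le L^s\le 2^s\sqrt q$. By Lemma 3, it suffices to bound $\mathrm{dc}(B_U)$ in terms of r and Φ.

Lift ξ and η to polynomials with coefficients in {0, …, p−1}. Evaluate the left-hand side of (3) in $\mathbb Z[t]/(\Phi)$, without reducing modulo p. Its coefficients form integer matrices $E_0,\dots,E_{s-1}$, each of rank at most 2 + (r−1)s.

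Since (L−1)² < p, the entries of these matrices have absolute value at most Jp, where the integer J depends only on r and Φ. Condition (3) holds iff all s coefficients are divisible by p. Hence the matrix

$$\frac12-\sum_{l=0}^{s-1}\ \prod_{j=-J}^{J}(E_l-jp)^2,$$

with all operations taken entrywise, has sign pattern $B_U$. Applying a polynomial of degree D entrywise to a matrix of rank k produces rank at most $(k+1)^D$. So the rank of the displayed matrix is bounded in terms of r and Φ.

*Part 2.* Write $\mathbb F_q$ as $\mathbb F_p[t]$ modulo an irreducible polynomial of degree s, and represent its elements by polynomials of degree less than s. Let U consist of those of degree less than ⌈s/2⌉. Let W be the span of the remaining ⌊s/2⌋ monomials, so that $W+U=\mathbb F_q$ and |W| ≤ √q.

A product of two members of U has degree less than s. Thus the left-hand side of (3), computed in $\mathbb F_p[t]$, is a polynomial E of degree less than s. Condition (3) holds iff E is the zero polynomial.

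Choose an extension field $\mathbb K$ of $\mathbb F_p$ with $s\le|\mathbb K|\le ps$, and distinct elements $\zeta_1,\dots,\zeta_s\in\mathbb K$. Then E = 0 iff $E(\zeta_l)=0$ for all l. Consider the real 0/1-matrix $I_l$ that indicates $E(\zeta_l)\ne0$. Each of its rows is determined by the r values $\xi(\zeta_l),u_1(\zeta_l),\dots,u_{r-1}(\zeta_l)$, so its rank is at most $(ps)^r$.

The matrix $\frac12-\sum_l I_l$ has sign pattern $B_U$ and rank at most $s(ps)^r+1$. Lemma 3 completes the proof. □

## 4. PROOF OF THE LOWER BOUNDS IN THEOREM 1

**Lemma 4.** *Let $\mathcal F$ be the class of lines in the projective plane over $\mathbb F_p$, and let μ be uniform. Every ε-differentially private map Z satisfies $\min_fS(Z,f)\le\kappa(\varepsilon)/p$.*

PROOF. Let P be the distribution of Z(x) for a uniformly random point x. Each line contains a fraction δ = (p+1)/N ≤ 1/2 of the points, and $P=\delta P_1+(1-\delta)P_0$. Therefore $P\le P_0+P_1$ and $P_1-P=(1-\delta)(P_1-P_0)$. Setting $y_z(x)=h(z|x)/P(z)-1$, we obtain

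$$S(Z,f)\le4\sum_zP(z)\left(\frac1{p+1}\sum_{x\in f}y_z(x)\right)^2.\tag{4}$$

Fix z. The function $1+y_z$ has mean 1. By privacy, its values lie in an interval $[a,e^\varepsilon a]$. So its variance V satisfies

$$V\le(e^\varepsilon a-1)(1-a)\le\kappa(\varepsilon)/4 .$$

Every point lies on p + 1 lines, and two distinct points lie on exactly one. As $y_z$ sums to zero, it follows that

$$\frac1N\sum_f\Big(\sum_{x\in f}y_z(x)\Big)^2=\frac pN\sum_xy_z(x)^2=pV .$$

The average of (4) over all lines is thus at most $p\,\kappa(\varepsilon)/(p+1)^2\le\kappa(\varepsilon)/p$. □

Let ε ≤ ln d. By Theorem 2, there is an absolute constant $C_1$ with $\mathrm{dc}(A_{2,p})\le C_1\sqrt p$. For large d, Bertrand's postulate provides a prime p between $d^2/(2C_1^2)$ and $d^2/C_1^2$. The corresponding plane has dimension complexity at most d. By Lemma 4, every ε-differentially private map satisfies

$$\min_fS(Z,f)\le 2C_1^2\,\kappa(\varepsilon)/d^2 .$$

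Since κ(ε) ≤ e^ε ≤ d, this is at most 1/128 for large d. Lemma 1 now gives the lower bound in part 1.

For part 2, we use the coordinate functions.

**Lemma 5.** *Let μ be uniform on $\{-1,1\}^d$, and let $f_i$ be the predicate $x_i=1$. Every ε-differentially private map Z satisfies $\min_iS(Z,f_i)\le4\varepsilon/d$.*

PROOF. Let x be drawn from μ. Privacy bounds the mutual information I(x; Z(x)), measured in nats, by ε. Since the coordinates are independent, $\sum_iI(x_i;Z(x))\le\varepsilon$.

For the predicate $f_i$, put $\psi=(P_1-P_0)/(P_1+P_0)$. Then

$$I(x_i;Z(x))=\sum_z\frac{P_0+P_1}2\cdot\frac{(1+\psi)\ln(1+\psi)+(1-\psi)\ln(1-\psi)}2\ \ge\ \sum_z\frac{P_0+P_1}2\cdot\frac{\psi^2}2 .$$

The last expression equals $S(Z,f_i)/4$. □

This class has dimension complexity at most d, and 4ε/d ≤ 1/128 for ε ≤ d/512. Lemma 1 gives the lower bound in part 2. □

## 5. PROOF OF THE UPPER BOUNDS IN THEOREM 1

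The central result of this section is the following.

**Theorem 3.** *Suppose that dc(A) ≤ d and 0 < ε ≤ ln d. For every μ with full support, there is an ε-differentially private map Z with finite range such that*

$$S(Z,f)\ge2^{-25}\,\kappa(\varepsilon)/d^2\qquad\text{for all } f\in\mathcal F .$$

We first construct a map that is good on average over a distribution ν on $\mathcal F$ with full support. The columns of a suitably scaled arrangement serve as features (Lemma 6). Low rank forces these features to carry information about a typical query (Lemma 7). The features are then released privately (Lemma 8).

Below, $\mathbb E_x$ refers to μ, while $\mathbb E_f$ and $\mathbb E_g$ refer to independent draws from ν.

**Lemma 6.** *There is a matrix $M\in\mathbb R^{\mathcal X\times\mathcal F}$ of rank at most d such that, for all x and g,*

$$A_{x,g}M_{x,g}\ge0,\qquad|M_{x,g}|\le2d,\qquad\mathbb E_g|M_{x,g}|\le1,\qquad\mathbb E_x|M_{x,g}|\le1,$$

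*and such that $\mathbb E_x\mathbb E_g|M_{x,g}|\ge1/2$.*

PROOF. Start with a matrix M of rank at most d with sign pattern A. Apply Sinkhorn's theorem to the entries $\mu(x)\nu(g)|M_{x,g}|$, with prescribed sums μ and ν. After scaling M accordingly, we have $\mathbb E_g|M_{x,g}|=1$ for all x and $\mathbb E_x|M_{x,g}|=1$ for all g.

Equip the column space with the norm $\mathbb E_x|\cdot|$, and let $(b_i)$ be an Auerbach basis. Every column is a unit vector, so

$$|M_{x,g}|\le H(x):=\sum_i|b_i(x)|,\qquad\text{and}\qquad\mathbb E_xH(x)\le d .$$

Replace all rows with H(x) > 2d by zero. This does not increase the rank, and by Markov's inequality these rows have total measure at most 1/2. □

**Lemma 7.** *Let T be a square matrix of rank at most d with unit diagonal. If i and j are drawn independently from the same distribution on its indices, then $\mathbb E\min\{T_{i,j}^2,1\}\ge1/(8d)$.*

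PROOF. Suppose not. Draw 4d indices independently, and form the corresponding 4d × 4d matrix, keeping repetitions. It has unit diagonal and rank at most d. For some outcome, the sum of $\min\{T_{i,j}^2,1\}$ over its off-diagonal positions is less than 16d²/(8d) = 2d.

In particular, fewer than 2d off-diagonal entries exceed 1 in absolute value. Delete one index for each of them, and keep 2d of the remaining indices. The resulting matrix has trace 2d and squared Frobenius norm less than 4d. This is impossible, because the squared trace is at most the rank times the squared Frobenius norm. □

We now define the features. Let $\Omega=(\mathcal F\times\{-1,1\})\cup\{\bot\}$, with the distribution π given by π(g, τ) = ν(g)/4 and π(⊥) = 1/2. With M from Lemma 6, set

$$a_x(g,\tau)=\frac{\max\{\tau M_{x,g},0\}}{2d},\qquad a_x(\bot)=\frac{1-\mathbb E_g|M_{x,g}|}{4d}.$$

Then $0\le a_x\le1$, and $\mathbb E_\pi a_x=\theta:=1/(8d)$ for every x.

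For a query f, let $\rho_b$ be the average of $a_x/\theta$ over $x=X_{f,b}$. It is a probability density with respect to π. Define

$$\sigma_f=\mathbb E_\pi\left[\frac{(\rho_1-\rho_0)^2}{1+\rho_0+\rho_1}\right].$$

**Lemma 8.** *There is an ε-differentially private map Z with finite range such that $S(Z,f)\ge\kappa(\varepsilon)\,\sigma_f/(512d)$ for all f.*

PROOF. Let λ = e^ε − 1 and K = ⌊4de^{−ε}⌋. Since e^ε ≤ d, we have

$$K\ge3de^{-\varepsilon},\qquad\lambda K\theta\le\tfrac12,\qquad(1-\theta)^{K-1}\ge1-K\theta\ge\tfrac12.\tag{5}$$

For $z=(z_1,\dots,z_K)\in\Omega^K$, put

$$w_x(z)=1+\lambda\Big(1-\prod_{i=1}^K(1-a_x(z_i))\Big),\qquad h(z|x)=\frac{w_x(z)}D\prod_{i=1}^K\pi(z_i).$$

The normalizing constant is $D=1+\lambda(1-(1-\theta)^K)\le3/2$, which does not depend on x. As $1\le w_x\le e^\varepsilon$, the map provides ε-differential privacy.

Fix f with $\sigma=\sigma_f>0$. Let

$$\phi_0=\frac{\rho_1-\rho_0}{1+\rho_0+\rho_1},\qquad\phi=\phi_0-\mathbb E_\pi\phi_0 .$$

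Note that $\sigma=\mathbb E_\pi[(1+\rho_0+\rho_1)\phi_0^2]$ and $\phi^2\le2\phi_0^2+2\,\mathbb E_\pi\phi_0^2$. It follows that

$$\mathbb E_\pi[(\rho_1-\rho_0)\phi]=\sigma,\qquad\mathbb E_\pi\phi^2\le\sigma,\qquad\mathbb E_\pi[\rho_b\phi^2]\le2\sigma.\tag{6}$$

We apply (1) to $\Psi(z)=\sum_i\phi(z_i)$. Since φ has mean zero under π,

$$\mathbb E_{\pi^K}[w_x\Psi]=\lambda K(1-\theta)^{K-1}\,\mathbb E_\pi[a_x\phi].$$

Averaging over $x=X_{f,b}$ and using (5) and (6), we get

$$\mathbb E_{P_1}\Psi-\mathbb E_{P_0}\Psi\ge\frac{\lambda K\theta\sigma}{2D}.$$

For the second moment, we use $w_x\le1+\lambda\sum_ia_x(z_i)$. All mixed terms vanish because φ has mean zero, so

$$\mathbb E_{\pi^K}[w_x\Psi^2]\le K\,\mathbb E_\pi\phi^2+\lambda K\Big(\mathbb E_\pi[a_x\phi^2]+(K-1)\theta\,\mathbb E_\pi\phi^2\Big).$$

By (5) and (6), the average of the right-hand side over $x=X_{f,b}$ is at most Kσ + λKθ(K+1)σ ≤ 2Kσ. Thus $\mathbb E_{P_b}\Psi^2\le2K\sigma/D$ for b = 0, 1. Now (1) yields

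$$S(Z,f)\ge\frac{\lambda^2K\theta^2\sigma}{16D}\ge\frac{\lambda^2\cdot3de^{-\varepsilon}\cdot\sigma}{24\cdot64d^2}=\frac{\kappa(\varepsilon)\,\sigma}{512d}.\qquad\square$$

PROOF OF THEOREM 3. Let $T_{f,g}$ be the mean of column g of M under $X_{f,1}$, minus its mean under $X_{f,0}$. The matrix T has rank at most d. We proceed in three steps.

*Step 1: relating $\sigma_f$ to T.* Fix f, and let b be a label with μ(f = b) ≥ 1/2. By Lemma 6,

$$\rho_b(g,\tau)=4\,\mathbb E\max\{\tau M_{X_{f,b},g},0\}\le8 .$$

With $\Delta=\rho_1-\rho_0$, this gives $1+\rho_0+\rho_1\le17+|\Delta|$ at every point (g, τ).

Furthermore, $\Delta(g,1)-\Delta(g,-1)=4T_{f,g}$. So for each g, some sign τ has $|\Delta(g,\tau)|\ge2\min\{|T_{f,g}|,1\}$. The function y²/(17+y) is increasing for y ≥ 0, and π(g, τ) = ν(g)/4. Therefore

$$\sigma_f\ge\tfrac1{19}\,\mathbb E_g\min\{T_{f,g}^2,1\}.\tag{7}$$

*Step 2: using the rank.* Since column f of M agrees in sign with f,

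$$T_{f,f}=\mathbb E|M_{X_{f,1},f}|+\mathbb E|M_{X_{f,0},f}|\ge t_f:=\mathbb E_x|M_{x,f}| .$$

By Lemma 6, $t_f\le1$ and $\mathbb E_ft_f\ge1/2$. Hence the set $G=\{f:t_f\ge1/4\}$ satisfies ν(G) ≥ 1/3.

Restrict T to G × G and divide each column by its diagonal entry. This enlarges no entry by more than a factor of 4. Lemma 7, applied to ν conditioned on G, gives

$$\mathbb E_f\mathbb E_g\min\{T_{f,g}^2,1\}\ge\frac19\cdot\frac1{16}\cdot\frac1{8d}=\frac1{1152d}.$$

Combining this with (7) and Lemma 8, and using 512 · 19 · 1152 < 2²⁴, we obtain

$$\mathbb E_fS(Z,f)\ge\gamma:=2^{-24}\kappa(\varepsilon)/d^2.\tag{8}$$

*Step 3: serving all queries.* Consider the set of vectors $(S(Z,f))_{f\in\mathcal F}$, where Z ranges over the ε-differentially private maps with finite range. This set is bounded. It is also convex: choosing one of several maps at random and publishing the choice preserves privacy and averages the signals.

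By (8) and continuity, for every distribution ν its closure contains a vector whose ν-average is at least γ. By the minimax theorem, the closure contains a vector all of whose coordinates are at least γ. So the set itself contains one whose coordinates are all at least γ/2. □

Theorem 3 and Lemma 1 give the upper bound in part 1 of Theorem 1.

For part 2, we apply Theorem 3 repeatedly, each time to the posterior distribution of the record. Here it is essential that Theorem 3 allows arbitrary distributions and unbalanced queries.

Let k = ⌊ε/ln d⌋, so that k ≥ ε/(2 ln d). The user produces k messages. Suppose that she has already produced the sequence z, and let $\mu_z(x)\propto\mu(x)h(z|x)$. By privacy, $\mu_z$ has full support. She generates the next message with the map of Theorem 3 for $\mu_z$ and privacy parameter ln d. The whole sequence is a single random map Z, and it provides ε-differential privacy because k ln d ≤ ε.

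Given z, the record $X_{f,b}$ is distributed according to $\mu_z$ conditioned on f = b. Since κ(ln d) ≥ d/4, the next message has conditional signal at least $\gamma_0=2^{-27}/d$, for every f and every z.

For any two distributions, the triangular discrimination S and the affinity $\mathrm{Aff}=\sum\sqrt{P_0P_1}$ satisfy

$$S/4\le1-\mathrm{Aff}\le S/2 .$$

This follows from $P_0+P_1\le(\sqrt{P_0}+\sqrt{P_1})^2\le2(P_0+P_1)$. The affinity of an extended sequence equals $\sum_z\sqrt{P_0(z)P_1(z)}\,\mathrm{Aff}_z$, where $\mathrm{Aff}_z$ is the conditional affinity of the new message. So each message multiplies the affinity by at most $1-\gamma_0/4$. As $k\gamma_0\le1$, we conclude that, for every f,

$$S(Z,f)\ge2\left(1-e^{-k\gamma_0/4}\right)\ge\frac{k\gamma_0}4\ge\frac{2^{-30}\,\varepsilon}{d\ln d}.$$

Lemma 1 completes the proof of Theorem 1. □

## 6. APPLICATIONS AND EFFICIENCY ISSUES

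**Linearly separable Boolean classes.** Threshold functions on k variables have dimension complexity at most k + 1, whatever their weights. This includes decision lists with any number of label changes. By Theorem 3 and Lemma 1, $O(k^2\Lambda/\kappa(\varepsilon))$ records suffice for these classes under every known distribution, for all ε ≤ ln(k+1). At ε = ln(k+1), this is O(kΛ).

**Communication complexity.** The unbounded-error communication complexity of a sign matrix is log₂ dc(A) + O(1) [12]. By Theorem 2, deciding point-line incidence in the projective plane over a prime field costs ¼ log₂ N + O(1) bits in this model. The lower bound in [4, Corollary 10] is therefore tight for these planes, up to an additive constant.

**Efficiency.** Theorem 1 concerns the number of records only. Our maps are built from the whole sign matrix and from μ, and we claim no bound on the time needed to find or evaluate them.

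## 7. CONCLUSIONS

We determined the worst-case sample size of useful randomized response for classes of dimension complexity d. The bounds are tight up to constant factors for ε ≤ ln d, and up to a factor of ln d for ln d ≤ ε ≤ d/512. We also showed that the spectral lower bound on the dimension complexity of projective spaces of fixed dimension is tight over prime fields, and tight up to polylogarithmic factors in fixed characteristic.

Three points remain open:

- closing the factor ln d in Theorem 1(2);
- obtaining a tight exponent for all fields $\mathbb F_{p^s}$ with s ≥ 2 fixed and p → ∞, of which Theorem 2(1) covers only those defined by a fixed polynomial;
- treating non-Desarguesian planes.

## APPENDIX

## A. PROOF OF LEMMA 1

Fix f, and write $S_f=S(Z,f)$ and $\psi=(P_1-P_0)/(P_1+P_0)\in[-1,1]$. Then

$$\mathbb E_{P_1}\psi-\mathbb E_{P_0}\psi=S_f=\mathbb E_{P_1}\psi^2+\mathbb E_{P_0}\psi^2 .$$

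*Part 1.* Given the perturbed records $z_1,\dots,z_n$, let

$$\hat\omega=\frac1{S_f}\left(\frac1n\sum_{i=1}^n\psi(z_i)-\mathbb E_{P_0}\psi\right).$$

This estimator has mean ω. It does not depend on the order of the records, so we may treat the summands as independent. Each has variance at most $S_f$ and deviates from its mean by at most 2. Bernstein's inequality gives

$$\Pr[|\hat\omega-\omega|>\alpha]\le2\exp\left(-\frac{n\alpha^2S_f}{2+4\alpha/3}\right)\le2e^{-n\alpha^2S/3},$$

which proves the first claim.

*Part 2.* Choose f with $S_f=S$, and let $n=\max\{n_0,\lceil\Lambda/2\rceil\}$. We compare two hypotheses. Under each, the n records are independent, and each record is a copy of $X_{f,1}$ with probability 1/2 ± 2α and a copy of $X_{f,0}$ otherwise.

Conditioned on the fraction ω of positive records, the database is (f, ω, n)-random. Decide for "+" iff the estimate exceeds 1/2. An error requires either that the estimate misses ω by more than α, or that ω deviates from its mean by at least α in the unfavourable direction. By Hoeffding's inequality, the latter has probability at most $e^{-2n\alpha^2}\le\beta$. So each of the two error probabilities is at most 2β.

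With $\bar P=(P_0+P_1)/2$, a single perturbed record has distribution $R_\pm=\bar P\,(1\pm4\alpha\psi)$. Bounding the Kullback–Leibler divergence by the χ²-divergence, and using α ≤ 1/8, we get

$$\mathrm{KL}(R_+\|R_-)\le\sum_z\bar P\,\frac{(8\alpha\psi)^2}{1-4\alpha\psi}\le64\alpha^2S .$$

By the Bretagnolle–Huber inequality [15], the two error probabilities of any test add up to at least $\frac12\exp(-n\,\mathrm{KL}(R_+\|R_-))$. Since β ≤ 1/64, this implies

$$64\,n\alpha^2S\ge\ln\frac1{8\beta}\ge\frac12\ln\frac1\beta ,$$

that is, n ≥ Λ/(128S). For S ≤ 1/128, the right-hand side is at least Λ > ⌈Λ/2⌉. Hence $n=n_0$, and the claim follows. □
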